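\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\defi}{\operatorname{def}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tight Bounds on the Deficiency of Contract Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interruptible systems that run contract algorithms for $n$ problems on $m$ identical processors, and that must answer all the problems when interrupted. Angelopoulos and L\'opez-Ortiz introduced the \emph{deficiency} to evaluate such systems. They proved upper bounds of $3.74$ for $n>m$ and $4$ for $n\le m$, and left the optimal value open even for one processor.

We show that the problem is governed by the parameter $N=\max\{m,\,2n/(m+1)\}$. For all $n$ and $m$, an exponential schedule has deficiency at most $(N+1)^{1+1/N}/N$. This value is $1+(\ln N+O(1))/N$, and it is below $2.6$ unless $n=m=1$. Conversely, every deterministic schedule has deficiency at least $1+(\ln N-c)/N$, for an absolute constant $c$. Moreover, the upper bound is exactly optimal for one processor and any number of problems, as well as for $m\ge2$ processors and up to $\max\{m,\,(1-c/\ln m)\,m^2/2\}$ problems.

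\bigskip\noindent
{\bf Keywords}: Anytime computation; contract algorithms; deficiency; multiprocessor scheduling; lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many real-time systems do not know how long they may compute before an answer is needed. A \emph{contract algorithm} is ill-suited to this situation: it receives its running time as part of the input, and it may return nothing useful if it is stopped early. The standard remedy is to execute the algorithm repeatedly with growing running times, and to keep the answer of the longest execution completed so far. Each execution is called a \emph{contract}. When $n$ problems share $m$ identical processors, a \emph{schedule} specifies the problem, the processor, the start time and the length of every contract.

Schedules are traditionally compared by their \emph{acceleration ratio}, the worst-case ratio of the interruption time to the length of the longest completed contract for one queried problem. For systems that must answer all $n$ problems, Angelopoulos and L\'opez-Ortiz~\cite{AL} proposed the \emph{deficiency}. At time $t$, take the longest completed contract of each problem, and consider the largest common factor by which these $n$ contracts can be stretched so that they still fit on the $m$ processors within time $t$. The deficiency is the supremum of this factor over $t$. We write $D(n,m)$ for the infimum of the deficiency over all schedules. Schedules are deterministic throughout the paper.

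\paragraph*{Related work}
Contract schedules originate with Russell and Zilberstein~\cite{RZ}. Their acceleration ratio was studied for one processor by Zilberstein \emph{et al.}~\cite{ZCC}, and for one problem by Bernstein \emph{et al.}~\cite{BPZF}. For general $n$ and $m$, Bernstein, Finkelstein and Zilberstein~\cite{BFZ} found the best cyclic schedule, and L\'opez-Ortiz \emph{et al.}~\cite{LAH} proved it optimal among all schedules. More recent work concerns predictions of the interruption time~\cite{AK,ABDS} and the average acceleration ratio~\cite{Guo}.

To our knowledge, the best bounds on the deficiency are those of~\cite{AL}. That paper analyzes exponential schedules and proves $D(n,m)\le3.74$ for $n>m$ and $D(n,m)\le4$ for $n\le m$. A numerical evaluation of its bound gives about $2.803$ in the former case. For fixed $m$ the bound tends to $2-1/m$ as $n$ grows. For one processor, it is shown there that
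\[
\frac{n+1}{n}\le D(n,1)\le\frac{(n+1)^{1+1/n}}{n},
\]
that $D(2,1)\ge2.115$, and that the upper bound is optimal if $n=1$ or if only round-robin schedules are allowed. The abstract of the conference version~\cite{AL09} announces optimality for a single processor, but the later full version~\cite{AL} leaves that question open for unrestricted schedules. It gives no lower bounds for $m\ge2$.

\paragraph*{Contribution}
For real $p\ge1$, and for the given $n$ and $m$, define
\[
C(p)=\frac{(p+1)^{1+1/p}}{p},\qquad \nu=\frac{2n}{m+1},\qquad N=\max\{m,\nu\}.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold for all $n,m\ge1$.
\begin{enumerate}
\item[(a)] An exponential schedule has deficiency at most $C(N)$, and
\[
1+\frac{\ln N-c}{N}\ \le\ D(n,m)\ \le\ C(N).
\]
\item[(b)] $D(n,m)=C(N)$ in each of the following cases: (i) $m=1$; (ii) $n\le m$; (iii) $m\ge2$ and $n\le(1-c/\ln m)\,m^2/2$.
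\end{enumerate}
\end{theorem}

Since $C(N)=1+(\ln N+1+o(1))/N$, part (a) determines $D(n,m)$ up to an additive $O(1/N)$, uniformly in $n$ and $m$. In particular, the optimal deficiency tends to $1$ whenever $n+m\to\infty$, and we obtain the rate together with its leading constant. For $(n,m)\ne(1,1)$ the upper bound is at most $C(2)=3\sqrt3/2<2.6$.

Case (i) of part (b) settles the single-processor question; for instance, $D(2,1)=3\sqrt3/2$. Case (ii) is an easy consequence of the known bound for a single problem~\cite{BPZF,LAH}, and we include it for completeness. Case (iii) locates a threshold: the optimum is exactly $C(m)$ for up to $(1/2-o(1))m^2$ problems, whereas by (a) it is strictly smaller for $n>m(m+1)/2$. We do not optimize $c$, so case (iii) and the lower bound in (a) are informative only for large $m$ and large $N$, respectively.

Section~\ref{sec:defs} fixes the model, and Section~\ref{sec:upper} proves the upper bound. Sections~\ref{sec:single} and~\ref{sec:multi} give the lower bounds for one and for several processors. We borrow three ideas. Our multiplicative potential functions follow the approach of Kupavskii and Welzl~\cite{KW} to ray searching. One of our makespan estimates adapts Graham's analysis of the longest-processing-time rule~\cite{Graham}. Last, Lemma~\ref{lem:stagger} is in the spirit of the lower bounds on peak storage in inventory staggering~\cite{Anily,GQS}.

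\section{Problem formulation}\label{sec:defs}

A contract belongs to one problem and occupies one processor during an interval $[s,f)$, where $0\le s<f$. Its length is $f-s$. At time $t$ it is \emph{completed} if $f\le t$, and it is \emph{running}, with \emph{age} $t-s$, if $s\le t<f$. In a schedule $X$, the contracts on each processor are disjoint, every problem has a contract, and only finitely many contracts start in any bounded interval. Idle time is allowed.

As in~\cite{AL}, interruptions occur from the first time $t_0$ at which every problem has a completed contract. For $t\ge t_0$, let $H(t)$ consist of one longest completed contract for each problem. We say that these $n$ contracts are \emph{held} at time $t$. For a set $S$ of contracts, $\OPT(S)$ denotes the minimum, over all assignments of $S$ to $m$ processors, of the largest processor load. By~\cite[Corollary~1]{AL}, the deficiency of $X$ is
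\[
\defi(X)=\sup_{t\ge t_0}\frac{t}{\OPT(H(t))}.
\]
The schedule itself fits $H(t)$ within time $t$, so $\defi(X)\ge1$.

We will need some elementary properties of $C$. Differentiation gives
\begin{equation}\label{eq:Cmin}
C(p)=\min_{B>1}\frac{B}{1-B^{-p}},\qquad\text{with the minimum at } B=(p+1)^{1/p}.
\end{equation}
It follows that the continuous function $C$ is strictly decreasing. Substituting $v=B^{-p}$, we also obtain
\begin{equation}\label{eq:Cv}
v^{1/p}(1-v)\le 1/C(p)\qquad\text{for }0\le v\le1.
\end{equation}
Finally, $\ln C(p)=\ln(1+1/p)+\ln(p+1)/p$ yields
\begin{equation}\label{eq:Casym}
C(p)=1+\frac{\ln p+1+o(1)}{p}\qquad\text{as }p\to\infty.
\end{equation}

\section{An improved schedule for general $m$}\label{sec:upper}

In this section we prove the upper bound. We use the same family of schedules as~\cite{AL}, but we estimate the makespan differently, which leads to a different choice of base.

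\begin{definition}[\cite{BFZ}]
In the \emph{exponential schedule} with base $b>1$, contract $k=0,1,\ldots$ has length $b^k$, belongs to problem $k\bmod n$, and runs on processor $k\bmod m$. Each processor runs its contracts in order, without idle time.
\end{definition}

\begin{proposition}\label{prop:upper}
The exponential schedule with base $(m+1)^{1/m}$ has deficiency at most $C(m)$. If $\nu\ge1$, the one with base $(\nu+1)^{1/n}$ has deficiency at most $C(\nu)$. Hence $D(n,m)\le C(N)$.
\end{proposition}

\begin{proof}
Contract $k$ finishes at time $F_k=\sum_{j=0}^{\lfloor k/m\rfloor}b^{k-jm}<b^k/(1-b^{-m})$, and $F_{k+1}\ge bF_k$. Let $F_k\le t<F_{k+1}$ with $k\ge n-1$. The held contracts then have lengths $b^{k-n+1},\ldots,b^k$.

The makespan is at least the largest length, so
\[
\frac{t}{\OPT(H(t))}\le\frac{b}{1-b^{-m}},
\]
and the first claim follows from~\eqref{eq:Cmin}. The makespan is also at least the average load, which is $b^{k+1}(1-b^{-n})/(m(b-1))$. By the inequality of arithmetic and geometric means,
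\[
\frac{t}{\OPT(H(t))}\le\frac{m(b-1)}{(1-b^{-m})(1-b^{-n})}
=\frac{m}{\sum_{j=1}^m b^{-j}}\cdot\frac1{1-b^{-n}}
\le\frac{b^{(m+1)/2}}{1-b^{-n}}.
\]
For $B=b^{(m+1)/2}$ the last expression equals $B/(1-B^{-\nu})$. The second claim thus follows from~\eqref{eq:Cmin} as well.
\end{proof}

For $m=1$ and for $n\le m$, these are the bases chosen in~\cite{AL}. The proof shows two ways of obtaining a small deficiency: one may always hold a single contract of length close to $t$, or one may always hold contracts of total length close to $mt$. In Section~\ref{sec:multi} we will see that, asymptotically, no other way is better.

\section{A tight lower bound for a single processor}\label{sec:single}

We now consider $m=1$, where $\OPT(H(t))$ is the sum of the held lengths. In an arbitrary schedule the contract lengths need not be monotone, so this sum does not involve a fixed window of consecutive contracts. We avoid this difficulty with a potential function that does not refer to the order of the contracts. It compares the time available for the next contract with the product of the held lengths.

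\begin{theorem}\label{thm:single}
Every schedule $X$ for $n$ problems on one processor satisfies $\defi(X)\ge C(n)$.
\end{theorem}

\begin{proof}
Suppose that $d=\defi(X)<C(n)$. By continuity, there is a real $p>n$ with $d\le C(p)$.

Let $t_1<t_2<\cdots$ be the times after $t_0$ at which a held length increases. Since $d$ is finite, there are infinitely many of them, and $t_k\to\infty$. Let $M_k$ and $P_k$ be the sum and the product of the lengths held at $t_k$, and define the \emph{slack} $s_k=dM_k-t_k$.

At time $t_{k+1}$, a contract of length $x_k$ replaces one of length $a_k<x_k$. Some contract finishes at $t_k$ and there is only one processor, so $t_{k+1}\ge t_k+x_k$. Interruptions just before $t_{k+1}$ show that $t_{k+1}\le dM_k$. Therefore
\begin{equation}\label{eq:slack}
0<a_k<x_k\le s_k\qquad\text{and}\qquad s_{k+1}\le s_k+(d-1)x_k-da_k.
\end{equation}

We claim that
\begin{equation}\label{eq:key}
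1+(d-1)u-dv\le(u/v)^{1/p}\qquad\text{whenever }0<v\le u\le1.
\end{equation}
For fixed $v$, the left-hand side is affine in $u$ and the right-hand side is concave in $u$. It thus suffices to check the endpoints. For $u=v$ the claim reads $1-v\le1$. For $u=1$ it reads $d\,v^{1/p}(1-v)\le1$, which follows from~\eqref{eq:Cv} and $d\le C(p)$.

Apply~\eqref{eq:key} with $u=x_k/s_k$ and $v=a_k/s_k$. Together with~\eqref{eq:slack}, this gives
\[
(s_{k+1}/s_k)^p\le x_k/a_k=P_{k+1}/P_k.
\]
In other words, the potential $\Phi_k=s_k^{\,p}/P_k$ never increases.

On the other hand, $M_k\ge t_k/d\to\infty$. Hence the lengths $x_k$ are unbounded, and so are the slacks $s_k$. Let $K$ exceed all lengths held at $t_0$, and let $k$ be the first index with $s_k\ge K$. Since $x_j\le s_j<K$ for all $j<k$, every length held at $t_k$ is less than $K$. It follows that $\Phi_0\ge\Phi_k\ge K^{p-n}$. As $K$ can be arbitrarily large, this is a contradiction.
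\end{proof}

\section{Lower bounds for multiple processors}\label{sec:multi}

With several processors, the optimal makespan can exceed both the largest length and the average load, because contracts are indivisible. A lower bound must therefore rule out schedules that deliberately hold contracts which pack badly. The goal of this section is the following trade-off.

\begin{theorem}\label{thm:tradeoff}
There are absolute constants $\eps_0,c_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $L=\ln(1/\eps)$. If a schedule $X$ satisfies $\defi(X)\le1/(1-\eps)<C(m)$, then
\[
\eps\nu\ge L+\ln L-c_0.
\]
\end{theorem}

Section~\ref{sub:long} shows that such a schedule eventually runs only a few very long contracts at a time. Section~\ref{sub:volume} deduces that, at most times, nearly all the work done so far is held. Section~\ref{sub:count} shows that this requires many held contracts. We derive Theorem~\ref{thm:main} in Section~\ref{sub:main}.

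We first recall the lower bound on the acceleration ratio for one problem~\cite{BPZF,LAH}. We need it under a hypothesis on large times only, so we include a short proof by the method of~\cite{KW}.

\begin{lemma}\label{lem:record}
Suppose that, in a schedule on $m$ processors, a contract of length at least $t/d$ is completed by time $t$, for every sufficiently large $t$. Then $d\ge C(m)$.
\end{lemma}

\begin{proof}
Let $f_1<f_2<\cdots$ be the times at which the largest completed length increases, and let $y_k$ be its value at $f_k$. For each $k$, select a contract of length $y_k$ that finishes at $f_k$. For large $k$ we have $f_{k+1}\le dy_k$.

Say that the selected contracts use $r\le m$ processors. For large $k$, each such processor $i$ has completed a selected contract by time $f_k$. Let $\lambda_{k,i}$ be the finish time of the latest one. Since $\lambda_{k,i}\le dy_k$, the potential $\Psi_k=y_k^{\,r}/\prod_i\lambda_{k,i}$ is at least $d^{-r}$.

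Suppose that the next selected contract runs on processor $i$, and put $v=\lambda_{k,i}/f_{k+1}$. Then $y_{k+1}\le(1-v)f_{k+1}\le(1-v)dy_k$. By~\eqref{eq:Cv},
\[
\Psi_{k+1}/\Psi_k\le d^r(1-v)^rv\le(d/C(r))^r.
\]
As $\Psi_k$ does not tend to zero, we conclude that $d\ge C(r)\ge C(m)$.
\end{proof}

Until the end of Section~\ref{sub:count}, fix $\eps$ and $X$ as in Theorem~\ref{thm:tradeoff}. We take $\eps_0$ small enough for the numerical inequalities below, and all constants in $O(\cdot)$ are absolute. The threshold beyond which a time is called \emph{large} may depend on $X$ and $\eps$. By hypothesis,
\begin{equation}\label{eq:opt}
\OPT(H(t))\ge(1-\eps)t\qquad\text{for all }t\ge t_0.
\end{equation}
Moreover,~\eqref{eq:Casym} gives $C(1.5L/\eps)=1+(2/3+o(1))\eps$ as $\eps\to0$. This is less than $1/(1-\eps)$, and hence less than $C(m)$. Thus
\begin{equation}\label{eq:m}
m\le1.5L/\eps.
\end{equation}

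We fill every idle period with a dummy contract, using contracts of unit length if the period is unbounded. Dummy contracts belong to no problem and are never held, but otherwise they count as contracts. Lemma~\ref{lem:record} still applies, since it does not refer to the problems. Every processor now runs exactly one contract at every time.

For a set $S$ of times, $|S|$ denotes its Lebesgue measure and $\mu(S)=\int_S dt/t$ its logarithmic measure. We also set
\[
\eta=\eps^{1/6},\qquad E=\eps^{-2/3}.
\]

\subsection{Long contracts}\label{sub:long}

The next definition describes processors that obstruct a better packing, and processors that have room to help with one.

\begin{definition}
For $0<\sigma<1$, a processor is \emph{$\sigma$-rigid} at time $t$ if the contracts of length at least $\sigma t$ that it has completed by $t$ have total length at least $(1-\eps)t$. A processor is \emph{light} at time $t$ if its running contract started by time $t/4$. A contract \emph{covers} time $t$ if it is completed by $t$ and has length at least $(1-\eps)t$.
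\end{definition}

We first observe that a processor is rarely rigid, and that rigidity requires a long contract in the past.

\begin{lemma}\label{lem:rigid}
For every $T>0$, the times in $[T,2T]$ at which a given processor is $\sigma$-rigid have measure at most $4\eps T/\sigma$. If there is such a time, then the processor runs a contract that starts by $2\eps T$ and finishes no earlier than $\sigma T$.
\end{lemma}

\begin{proof}
Suppose that the processor is $\sigma$-rigid at $t\in[T,2T]$, and consider its completed contracts of length at least $\sigma t$. They occupy all but at most $\eps t$ of $[0,t]$. The first of them therefore starts by $\eps t$, which proves the second claim. The last of them finishes at a time $f$ with $f\le t\le f+2\eps T$. The processor completes at most $2/\sigma$ contracts of length at least $\sigma T$ by time $2T$, so there are at most $2/\sigma$ possible values of $f$. The first claim follows.
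\end{proof}

Unless the current time is covered, light processors can be used to repack the completed contracts. This limits their number.

\begin{lemma}\label{lem:light}
Let $t\ge t_0$ be a time that no contract covers. Suppose that $\ell$ processors are light and $r$ processors are $\sqrt\eps$-rigid at $t$. Then $\ell<m/2$ and $\ell<r+8m\sqrt\eps+1$.
\end{lemma}

\begin{proof}
Assign each completed contract to the processor on which it ran. All loads are at most $t$, and those of light processors are at most $t/4$. Call a processor \emph{overloaded} if its load is at least $(1-\eps)t$.

From each overloaded processor we can remove a \emph{bundle} of contracts, of total length at most $t/2$, so that the remaining load is less than $(1-\eps)t$. Indeed, if the processor has a contract of length at least $t/2$, we remove all the others; the remaining contract is shorter than $(1-\eps)t$ because $t$ is not covered. Otherwise, if it has a contract of length in $(\eps t,t/2)$, we remove that contract. Otherwise, we remove contracts one at a time until their total first exceeds $\eps t$, at which point it is at most $2\eps t$.

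If there were at least as many light processors as bundles, we could give each bundle to a different light processor, whose load would then be at most $3t/4$. All completed contracts would fit with makespan less than $(1-\eps)t$, contrary to~\eqref{eq:opt}. Thus $\ell$ is less than the number of bundles. There are at most $m-\ell$ bundles, so $\ell<m/2$.

For the second inequality, let $\sigma=\sqrt\eps$. On an overloaded processor that is not $\sigma$-rigid, we instead remove contracts shorter than $\sigma t$, one at a time, until it is no longer overloaded. This yields a bundle of total length at most $\eps t+\sigma t\le2\sigma t$. Merging these small bundles in groups of $\lfloor1/(4\sigma)\rfloor\ge1/(8\sigma)$ leaves at most $8\sigma m+1$ bundles, each of total length at most $t/2$. The rigid processors contribute $r$ further bundles, and the preceding argument applies again.
\end{proof}

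Call a time $T$ \emph{crowded} if at least $E$ contracts start by $T/4$ and finish after $2T$. These contracts run on distinct processors, each of which is light throughout $[T,2T]$. We next show that crowding propagates backwards in time. If it keeps recurring, it forces the schedule to cover every time.

\begin{lemma}\label{lem:crowded}
No sufficiently large time is crowded.
\end{lemma}

\begin{proof}
Let $T\ge t_0$ be crowded. By~\eqref{eq:m}, we have $8m\sqrt\eps+1\le E/2$. Lemma~\ref{lem:light} then shows that at least $E/2$ processors are $\sqrt\eps$-rigid at each uncovered time in $[T,2T]$. By Lemma~\ref{lem:rigid} and~\eqref{eq:m}, these uncovered times have measure at most
\[
\frac{4m\sqrt\eps\,T}{E/2}\le12L\eta T.
\]
Consequently,
\begin{equation}\label{eq:covered}
\mu(\{t\in[T,2T]: t\text{ is covered}\})\ge\ln2-12L\eta\ge0.9\ln2.
\end{equation}

A contract of length $x$ covers only times in $[x,x/(1-\eps)]$, a set of logarithmic measure at most $1.1\eps$. A contract that covers $t$ starts by $\eps t$ and finishes no earlier than $(1-\eps)t$. Hence, by~\eqref{eq:covered}, at least $0.9\ln2/(1.1\eps)\ge E$ contracts start by $2\eps T\le T/64$ and finish after $T/2$. It follows that every time in $[T/16,T/4]$ is crowded. Repeating the argument for $T/4,T/16,\ldots$, we see that every time in $[t_0,T/4]$ is crowded.

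Suppose now that there are arbitrarily large crowded times. Then all times $T\ge t_0$ are crowded and satisfy~\eqref{eq:covered}. Fix $t\ge t_0$. The interval $[2t,t/(4\eps)]$ contains at least $\log_2(1/(16\eps))$ intervals of the form $[T,2T]$ with disjoint interiors. The number of contracts that cover some time in it is therefore at least
\[
\frac{0.9\,(L-\ln16)}{1.1\eps}\ge\frac{0.75L}{\eps}\ge\frac m2 .
\]
Each of these contracts starts by $t/4$ and finishes after $t$. Thus at least $m/2$ processors are light at $t$, and Lemma~\ref{lem:light} shows that $t$ is covered. Since this holds for every $t\ge t_0$, Lemma~\ref{lem:record} gives $1/(1-\eps)\ge C(m)$, contrary to our hypothesis.
\end{proof}

\subsection{Unfinished and wasted work}\label{sub:volume}

Call a time $t$ \emph{regular} if $t\ge t_0$ and no processor is $\eta$-rigid at $t$. The absence of crowding implies that most times are regular.

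\begin{lemma}\label{lem:regular}
For all large $T$, the irregular times have measure at most $4\eta T$ in $[T,2T]$, and at most $5\eta T$ in $[0,T]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rigid}, a processor that is $\eta$-rigid at some time in $[T,2T]$ runs a contract that starts by $2\eps T$ and finishes no earlier than $\eta T>16\eps T$. For large $T$ the time $8\eps T$ is not crowded, so there are fewer than $E$ such processors. By Lemma~\ref{lem:rigid} again, the irregular times in $[T,2T]$ have measure at most $4E\eps T/\eta=4\eta T$.

For the second claim, sum this bound over $[T/2,T],[T/4,T/2],\ldots$ for as long as it applies. The sum is at most $4\eta T$. What remains is an initial interval whose length is bounded independently of $T$, and is thus at most $\eta T$ for large $T$.
\end{proof}

Let $A(t)$ be the sum of the ages of the $m$ contracts running at time $t$. For $t\ge t_0$, call a contract \emph{wasted} at $t$ if it is completed but not held, and let $W(t)$ be the total length of these contracts. The held contracts then have total length $mt-A(t)-W(t)$. The next lemma says that, at regular times, the schedule gains almost nothing from the indivisibility of contracts.

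\begin{lemma}\label{lem:volume}
Every large regular time $t$ satisfies $A(t)+W(t)\le(1+1/L)\,\eps mt$.
\end{lemma}

\begin{proof}
Let $t$ be regular. Place the held contracts of length at least $\eta t$ on the processors on which they ran. By regularity, all loads are less than $(1-\eps)t$. Insert the other held contracts in nonincreasing order of length, each on a least loaded processor. By~\eqref{eq:opt}, some load eventually reaches $(1-\eps)t$. Let $y<\eta t$ be the length of the first contract whose insertion causes this. Just before that insertion, every load is at least $(1-\eps)t-y$. Hence
\begin{equation}\label{eq:lpt}
\text{the held contracts of length at least $y$ have total length at least } mt-m(\eps t+y).
\end{equation}
In particular, $A(t)+W(t)\le m(\eps t+y)$. It remains to show that $y\le\eps t/L$ if $t$ is large.

We have just seen that $A(u)\le2\eta mu$ at every regular time $u$, and $A(u)\le mu$ holds at all times. By Lemma~\ref{lem:regular}, for all large $T$,
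\begin{equation}\label{eq:ages}
\int_0^TA(u)\,du\le\eta mT^2+5\eta mT^2=6\eta mT^2.
\end{equation}

Suppose that $y>\eps t/L$, and set $T=4(\eps t+y)$. Then $4\eps t\le T\le t$, so~\eqref{eq:ages} applies if $t$ is large. Also, $4\le T/y\le4(L+1)$. Intersect every contract with $[0,T)$. The resulting pieces have total length $mT$, and the sum of the squares of their lengths is $2\int_0^TA(u)\,du$. The pieces of length at least $y$ therefore have total length at most
\[
12\eta mT^2/y\le48(L+1)\eta\,mT\le mT/4.
\]
Among the pieces shorter than $y$, at most $m$ come from contracts that are unfinished at $T$, and these have total length at most $my\le mT/4$. Thus the contracts that are shorter than $y$ and are completed by time $T\le t$ have total length at least $mT/2=2m(\eps t+y)$. Together with~\eqref{eq:lpt}, this gives more than $mt$ units of work completed by time $t$, which is impossible.
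\end{proof}

\subsection{Counting the held contracts}\label{sub:count}

To keep the sum of the ages small, a schedule must start new contracts frequently. The following lemma quantifies this, and it is the source of the factor $(m+1)/2$ in the definition of $\nu$.

\begin{lemma}\label{lem:stagger}
Let $S$ be a set of contracts, $K$ of which start in an interval $J=[a,b)$. Let $r\ge1$ be an integer, let $Z>0$, and let $G\subseteq J$ be measurable. Suppose that, at every time $u\in G$, at least $r$ contracts of $S$ are running and $A(u)\le Z$. Then
\[
K+r\ge\frac{r(r+1)}{2Z}\,|G|.
\]
\end{lemma}

\begin{proof}
Let $s_1\le\cdots\le s_K$ be the start times of the $K$ contracts, and put $s_0=a$ and $s_{K+1}=b$. Define $g_k=|G\cap[s_k,s_{k+1})|$ for $0\le k\le K$, and $g_k=0$ for all other integers $k$. We claim that
\[
Q_k:=\sum_{i=0}^{r-1}(r-i)\,g_{k-i}\le Z\qquad\text{for all }k.
\]
This is clear for $k<0$. If $g_k=0$, then $Q_k\le Q_{k-1}$, so by induction it suffices to consider $g_k>0$.

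Let $u\in G\cap[s_k,s_{k+1})$. For $1\le j\le r$, the $j$-th youngest running contract of $S$ started no later than $s_{\max\{k-j+1,0\}}$. Its age is therefore at least $(u-s_k)+\sum_{i=1}^{j-1}g_{k-i}$. These $r$ ages sum to at most $Z$, and the supremum of $u-s_k$ over the possible choices of $u$ is at least $g_k$. This proves the claim. The lemma follows because $\sum_{k=0}^{K+r-1}Q_k=\frac{r(r+1)}2|G|$.
\end{proof}

We can now prove the trade-off. By Lemma~\ref{lem:volume}, unfinished and wasted work share a budget of about $\eps mt$. Little wasted work means that the held contracts reach far into the past, whereas little unfinished work means that they start densely.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $w$ be the lower limit of $W(t)/(mt)$ as $t\to\infty$ through regular times. By Lemma~\ref{lem:volume}, $0\le w\le(1+1/L)\eps$. Define
\[
\omega=w+\eps^2,\qquad \alpha=(1+1/L)\eps-w+\eps^2,\qquad \bar\eps=\alpha+\omega=(1+1/L)\eps+2\eps^2.
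\]
Both $\alpha$ and $\omega$ lie in $[\eps^2,2\eps]$. Every large regular time $u$ satisfies $W(u)\ge(w-\eps^2)mu$, and hence
\begin{equation}\label{eq:alpha}
A(u)\le\alpha mu.
\end{equation}
There are also arbitrarily large regular times $t^*$ with $W(t^*)\le\omega mt^*$. Fix one for which $z=\omega t^*$ is so large that~\eqref{eq:alpha} and Lemma~\ref{lem:regular} apply from time $z$ onwards. Let $S=H(t^*)$.

We first identify times at which most processors run contracts of $S$. A contract that is running at a time $u\le t^*/2$ and is not in $S$ is either still running at $t^*$ or wasted at $t^*$. A contract of the first kind has age at least $t^*/2$ at $t^*$, so by~\eqref{eq:alpha} there are at most $2\alpha m\le4\eps m$ of them. Let $h(u)$ be the number of contracts of the second kind that are running at $u$, and call $u$ \emph{bad} if $h(u)>mz/u$. The bad times in $(0,t^*/2]$ have logarithmic measure at most
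\[
\int_0^{t^*/2}\frac{h(u)}{mz}\,du\le\frac{W(t^*)}{mz}\le1.
\]

Put $\gamma=1/L$ and $u_j=2z(1+\gamma)^j$, and let $q$ be the largest integer with $u_q\le t^*/2$. Then $\ln(u_q/u_0)=\ln(1/\omega)-O(1)$. Since $\ln(1/\omega)\le2L$, we have $q=O(L^2)$. Let $G$ be the set of times in $[u_0,u_q)$ that are regular and not bad. By Lemma~\ref{lem:regular}, the irregular times in this interval have logarithmic measure $O(\eta L)=O(1)$. Therefore
\begin{equation}\label{eq:G}
\mu(G)\ge\ln(1/\omega)-O(1).
\end{equation}

Next, for $0\le j<q$, let $G_j=G\cap[u_j,u_{j+1})$, and let $K_j$ be the number of contracts of $S$ that start in $[u_j,u_{j+1})$. At each time in $G_j$, the number of running contracts of $S$ is at least
\[
r_j=\lceil(1-\beta_j)m\rceil,\qquad\text{where }\ \beta_j=4\eps+\tfrac12(1+\gamma)^{-j}<1.
\]
Note that $1\le r_j\le m$ and $r_j(r_j+1)\ge(1-\beta_j)^2m(m+1)$. We apply Lemma~\ref{lem:stagger} with $Z=\alpha m(1+\gamma)u_j$. Since $|G_j|\ge u_j\mu(G_j)$ and $\mu(G_j)\le\gamma$, we obtain
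\[
K_j+m\ \ge\ \frac{m+1}{2\alpha(1+\gamma)}(1-\beta_j)^2\mu(G_j)\ \ge\ \frac{m+1}{2\alpha(1+\gamma)}\bigl(\mu(G_j)-2\gamma\beta_j\bigr).
\]
We have $\sum_jK_j\le n$ and $\sum_j\gamma\beta_j\le4\eps\gamma q+(1+\gamma)/2=O(1)$. Summing over $j$, multiplying by $2\alpha/(m+1)$ and using~\eqref{eq:G} gives
\[
\alpha\nu+2\alpha q\ge\frac{\ln(1/\omega)-O(1)}{1+\gamma}.
\]
Here $\alpha q=O(\eps L^2)=O(1)$ and $\gamma\ln(1/\omega)\le2$. Thus, for an absolute constant $c_1$,
\begin{equation}\label{eq:split}
\alpha\nu\ge\ln(1/\omega)-c_1.
\end{equation}

Last, we eliminate $\alpha$ and $\omega$. Write $\omega=\xi\bar\eps$ and $\alpha=(1-\xi)\bar\eps$ with $0<\xi<1$, and put $\Lambda=\ln(1/\bar\eps)-c_1$. Then $\Lambda=L-O(1)$ is positive, and~\eqref{eq:split} yields
\[
\bar\eps\nu\ \ge\ \frac{\Lambda+\ln(1/\xi)}{1-\xi}\ \ge\ \Lambda+\Lambda\xi+\ln(1/\xi)\ \ge\ \Lambda+\ln\Lambda,
\]
where the last step uses $\Lambda\xi\ge\ln(\Lambda\xi)$. Since $\bar\eps=(1+O(1/L))\eps$, we conclude that $\eps\nu\ge L+\ln L-O(1)$.
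\end{proof}

\subsection{Proof of the main theorem}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds follow from Proposition~\ref{prop:upper}. For the lower bounds we use the following fact: if $x\to\infty$ and $\eps=(1+o(1))(\ln x)/x$, then $L=\ln(1/\eps)$ satisfies $L+\ln L=\ln x+o(1)$.

For part (a), let $N$ be large, and define $\eps$ by
\[
\frac1{1-\eps}=1+\frac{\ln N-c_0-1}{N}.
\]
Then $\eps N\le\ln N-c_0-1$, and~\eqref{eq:Casym} gives $1/(1-\eps)<C(N)\le C(m)$. If some schedule had deficiency at most $1/(1-\eps)$, Theorem~\ref{thm:tradeoff} would give
\[
\eps N\ge\eps\nu\ge\ln N-c_0-o(1).
\]
This is a contradiction once $N$ exceeds an absolute constant $N_0$. For $N\le N_0$ we use $D(n,m)\ge1$. Thus (a) holds for every $c\ge\max\{c_0+1,\ln N_0\}$.

We turn to part (b). In case (i) we have $N=n$, and the lower bound is Theorem~\ref{thm:single}. In cases (ii) and (iii) we have $N=m$. In case (ii), $\OPT(H(t))$ is the largest held length, so the lower bound follows from Lemma~\ref{lem:record}.

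For case (iii), suppose that $D(n,m)<C(m)$ and that $m$ exceeds a sufficiently large absolute constant $m_0$. By~\eqref{eq:Casym}, we can choose $\eps$ with
\[
\max\Bigl\{D(n,m),\ 1+\frac{\ln m}{m}\Bigr\}<\frac1{1-\eps}<C(m).
\]
Then $\eps=(1+o(1))(\ln m)/m$ and $\eps m\le\ln m+2$. Theorem~\ref{thm:tradeoff} gives
\[
\frac{\nu}{m}\ge\frac{\ln m-c_0-1}{\ln m+2}\ge1-\frac{c_0+3}{\ln m}.
\]
Since $n>\nu m/2$, the condition in (iii) fails, provided that $c\ge c_0+3$. If also $c\ge\ln m_0$, then no $n\ge1$ satisfies that condition for $2\le m\le m_0$. This concludes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the optimal deficiency for $n$ problems and $m$ processors is $1+(\ln N+O(1))/N$, where $N=\max\{m,2n/(m+1)\}$. We determined it exactly for one processor, and for large $m$ with up to $(1/2-o(1))m^2$ problems. In these cases an exponential schedule is optimal among all schedules.

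The exact value remains open for the other pairs with $n>m\ge2$, and it is not always $C(N)$. For example, let $n=3$ and $m=2$. Two held contracts must share a processor, so the makespan is at least the sum of the two smallest held lengths. The calculation in Proposition~\ref{prop:upper} then bounds the deficiency of the exponential schedule by $b^5/((b^2-1)(b+1))$. For $b=4/3$ this is $1024/441<2.33$, whereas $C(N)=C(2)>2.59$. Indivisibility therefore helps on small instances, although by Theorem~\ref{thm:main} no schedule improves on $C(N)$ by more than $O(1/N)$. It would be interesting to know whether the possible improvement is in fact $o(1/N)$, and whether some exponential schedule is optimal for every $n$ and $m$.

\end{document}
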